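# The limits of predicting probabilities with a convex ranking loss

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to predict class probabilities is to fit a linear scorer with an $\ell_2$-regularized convex ranking loss, and then apply isotonic regression. This has been argued to recover any probability that is a monotone function of a linear score. We show that, without assumptions on the feature distribution, no convex ranking loss does so, be it pointwise, pairwise or listwise. First, we give two fixed, correctly specified four-point distributions with optimal AUC near 1. On one of them, with probability at least $1/2-o(1)$, any such loss with preset regularization yields either the zero scorer or an AUC near 0. Second, when the slope of the link varies by a factor $\kappa$, the best share of variance that such a method can guarantee to explain is $\Theta(1/\kappa)$, which linear regression attains. Third, a single loss cannot be consistent for two smooth links unless they are affinely equivalent on their common range.

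## 1. Introduction

Class probability estimation is the task of learning how likely an example is to be positive. Logistic regression does this by passing a linear score through a fixed link function. However, the right link is rarely known. Menon et al. (2012) proposed to learn the score with a convex pairwise *ranking loss*, and then to learn the link with one call to *isotonic regression*. In their Section 4.3, they argue that the first step asymptotically finds the optimal ranking whenever the true probability is an increasing function of a linear score.

In this paper, we show that this claim is false, and that changing the loss cannot repair it. We allow any convex function of the entire vector of training scores, subject to the mild conditions of Definition 2. For linear scorers with $\ell_2$ regularization, we prove three results.

- **The ranking can be reversed** (Theorem 1). There are two fixed distributions in the plane such that every loss, on one of them and with probability at least $1/2-o(1)$, leaves isotonic regression barely better than a constant. For pairwise losses, one distribution suffices and the probability tends to 1.
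- **Linear regression is optimal up to a constant** (Theorem 2). If the slope of the link varies by a factor $\kappa$, the best worst-case ratio of unexplained to explained variance is $\Theta((\kappa-1)^2/\kappa)$.
- **One loss learns at most one smooth link** (Theorem 3), up to affine changes of the score, on any given interval of probabilities. Among smooth links onto $(0,1)$, the pairwise logistic loss is therefore consistent for all feature distributions only when the link is logistic.

The regularization strength is fixed before the features are seen, except in Theorem 3 and the pairwise part of Theorem 1, where it may be tuned arbitrarily.

We begin with the reasons to want a flexible link. We then define convex ranking losses and isolate a weakness that they share. Finally, we prove the three theorems and compare them to earlier work.

Our notation is as follows. Examples $x\in\mathbb R^d$ have labels $y\in\{0,1\}$, and $\eta(x)=\Pr[y=1|x]$. A *link* is a nondecreasing $f:\mathbb R\to[0,1]$, and a distribution *has link $f$* if $\eta(x)=f(w_*^Tx)$ for some $w_*$. It is *regular* if $x$ is bounded and not confined to an affine hyperplane. Samples consist of $n$ iid draws. We write $\mathscr A(w)$ for the area under the ROC curve (AUC) of the scorer $w^Tx$, counting ties as one half, and

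$$\operatorname{err}(w)=\inf_{\psi\text{ nondecreasing}}\mathbb E\big(\eta(x)-\psi(w^Tx)\big)^2 .$$

Isotonic regression on the scores $w^Tx$ has error at least $\operatorname{err}(w)$, whatever data it is trained on. A constant $\psi$ shows that $\operatorname{err}(w)\le\operatorname{Var}\eta\le1/4$.

## 2. Background and motivation

Links other than the sigmoid $\sigma$ arise in ordinary situations.

**Positive and unlabelled data.** If a random fraction $c$ of positives is labelled, the link $\sigma$ becomes $c\,\sigma$ (Elkan & Noto, 2008).

**Label noise.** If labels are flipped with probability $a$, the link becomes $a+(1-2a)\sigma$.

These changes leave the optimal ranking intact, which is the appeal of ranking first and calibrating afterwards. The calibration step is sound: isotonic regression turns small AUC regret into small squared error (Narasimhan & Agarwal, 2013). Suitable convex losses also maximize the AUC when the scorer ranges over all measurable functions (Agarwal, 2014; Gao & Zhou, 2015). But their minimizer is a particular transform of $\eta$, which need not be linear in $x$ even when an optimal ranker is. Our question is whether a better convex loss can close this gap.

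We measure how far a link is from linear as follows.

**Definition 1.** *A distribution has distortion at most $\kappa$ if it has a link whose difference quotients, on the support of $w_*^Tx$, lie in $[\alpha,\kappa\alpha]$ for some $\alpha>0$.*

## 3. Analysis of convex ranking losses

### 3.1. The class of methods

**Definition 2.** *A convex ranking loss assigns to each $n$ and each nonconstant label vector $\mathbf y\in\{0,1\}^n$ a function $L:\mathbb R^n\to\mathbb R$ of the scores, such that:*

1. *$L$ is convex.*
2. *$L$ is unchanged by permuting scores within a class, or by adding a constant to all scores.*
3. *If $s$ scores some negative at least as high as some positive, then $L(t\mathbf y)<L(s)$ for some $t>0$.*

The third condition says only that some perfect ranking is preferred to any imperfect one. The definition includes every *pairwise loss*, meaning the average of $\ell(s_i-s_j)$ over positives $i$ and negatives $j$, where $\ell$ is convex and $\ell(t)<\ell(0)$ for some $t>0$. It includes listwise losses such as softmax cross-entropy. After minimizing out an intercept, it also includes linear regression, logistic regression, and the combined regression and ranking objective of Sculley (2010).

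A *convex ranker* is such a loss together with a strength $\lambda>0$, which may depend on $n$ and $\mathbf y$. On a sample $S$, it returns the unique minimizer $\hat w$ of

$$F_S(w)=L(w^Tx_1,\dots,w^Tx_n)+\lambda\|w\|_2^2. \tag{1}$$

### 3.2. A shared failure mode

For a vector $s$ of labelled scores, let $\Delta(s)$ be the mean positive score minus the mean negative score. We write $\Delta_S(w)$ when $s$ consists of the scores of $w$ on $S$.

We call $s'$ *tighter* than $s$ if $\Delta(s')=\Delta(s)$ and, within each class,

$$\mathbb E\,\phi(U'-\mathbb EU')\le\mathbb E\,\phi(U-\mathbb EU)\quad\text{for all convex }\phi,$$

where $U'$ and $U$ are uniformly chosen scores of that class from $s'$ and $s$. It suffices to check the functions $\phi(t)=(t-\theta)_+$.

**Proposition 1.** *For a fixed label vector, if $s'$ is tighter than $s$, then $L(s')\le L(s)$. Moreover, a convex ranker always has $\Delta_S(\hat w)\ge0$.*

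*Proof.* Shift $s'$ so that both class means agree with those of $s$. By the theorems of Hardy, Littlewood and Pólya and of Rado (Marshall et al., 2011), if $\sum_i\phi(v_i')\le\sum_i\phi(v_i)$ for all convex $\phi$, then $v'$ is a convex combination of permutations of $v$. Thus $s'$ is a convex combination of within-class permutations of $s$, and $L(s')\le L(s)$.

In particular, $L(s)\ge L(\Delta(s)\mathbf y)$. By condition 3 with $s=0$, the convex function $t\mapsto L(t\mathbf y)$ is below $L(0)$ at some $t>0$. It therefore exceeds $L(0)$ at all $t<0$. So $\Delta_S(w)<0$ implies $F_S(w)>F_S(0)$. □

Tighter scores can nonetheless rank much worse. We will build two problems such that each good solution of either one is beaten by a bad solution of the other.

**Proposition 2.** *Let $S,S'$ have the same label vector, and let $W,W'\subseteq\mathbb R^d$. Suppose that for each $w\in W$ with $\Delta_S(w)\ge0$, there is a $w'\notin W'$ with $\|w'\|\le\|w\|$ whose scores on $S'$ are tighter than those of $w$ on $S$. Suppose the same holds with $(S,W)$ and $(S',W')$ exchanged. Then no convex ranker returns both a member of $W$ on $S$ and a member of $W'$ on $S'$.*

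*Proof.* Otherwise, let $w$ be the output on $S$. The corresponding $w'$ is not the output on $S'$, so

$$\min F_{S'}<F_{S'}(w')\le F_S(w)=\min F_S.$$

The reverse strict inequality follows in the same way, a contradiction. □

Samples from two distributions $D,D'$ with the same base rate can be coupled to have the same label vector. Suppose the hypothesis above holds for all such pairs of *typical* samples, where a sample is typical with probability $1-o(1)$. Then, uniformly over convex rankers,

$$\Pr\nolimits_D[\hat w\in W]+\Pr\nolimits_{D'}[\hat w\in W']\le1+o(1). \tag{2}$$

## 4. Limits on the probabilities obtained from a ranker

### 4.1. Our example: four points in the plane

Fix $0<m\le a\le1/100$, and let $\gamma=am/100$. The distribution $D$ has equally likely classes, and is given by Table 1. Its *mirror image* $D'$ is the law of $(-x,1-y)$.

*Table 1.* The distribution $D$, with $w_*=(1,a/16)$.

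| Point | Location | $\Pr[x\mid y=1]$ | $\Pr[x\mid y=0]$ | $w_*^Tx$ |
| --- | --- | --- | --- | --- |
| $B$ | $(0,-1)$ | $0$ | $2m$ | $-a/16$ |
| $N$ | $(0,0)$ | $a$ | $1-2a-2m-am$ | $0$ |
| $P$ | $\gamma\,(a,-8)$ | $1-a-m$ | $2a$ | $a\gamma/2$ |
| $T$ | $(1,0)$ | $m$ | $am$ | $1$ |

Nearly all positives are at $P$, and nearly all negatives are at $N$. However, these points are so close that their order is decided by the rare points $B$ and $T$.

**Theorem 1.** *Both $D$ and $D'$ have distortion at most $400/(a^3m)$, and $\mathscr A(w_*)\ge1-7a$. For every convex ranker and sample size $n$, on at least one of them, with probability at least $1/2-o(1)$,*

$$\big(\hat w=0\ \text{ or }\ \mathscr A(\hat w)\le7a\big)\quad\text{and}\quad\operatorname{err}(\hat w)\ge\operatorname{Var}\eta-2m\ge\tfrac14-4a. \tag{3}$$

*On $D$, with probability $1-o(1)$, (3) holds simultaneously for all pairwise losses and all $\lambda>0$.*

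*Proof.* Mirroring replaces a link $f(s)$ by $1-f(-s)$. It preserves distortion, $\mathscr A$, $\operatorname{err}$, $\Delta$ and the relation of being tighter. It is thus enough to compute with $D$.

**The link.** We have $\eta(B)=0$, $\eta(N)\in[a,2a]$, $1-\eta(P)=2a/(1+a-m)$ and $1-\eta(T)=a/(1+a)$. These probabilities increase with $w_*^Tx$, and the three consecutive slopes lie in $[a/2,\,2/(a\gamma)]$. This gives the distortion bound. Since $\eta(1-\eta)\le2a$ everywhere, $\operatorname{Var}\eta\ge1/4-2a$.

**Bad scorers.** Let $W=W'=\{w\ne0:w^TP\ge0\}$. A random positive and a random negative are at $P$ and $N$ with probability at least $1-7a$. So $\mathscr A(w_*)\ge1-7a$, while $\mathscr A(w)\le7a$ for nonzero $w\notin W$.

If $w\notin W$, a monotone calibration predicts no more at $P$ than at $N$. Its error on these two points is then at least that of the best common value. Predicting that value everywhere adds at most $\Pr[x\in\{B,T\}]\le2m$. Hence $\operatorname{Var}\eta\le\operatorname{err}(w)+2m$, and every $w\notin W$ satisfies (3).

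**The exchange.** Call a sample from $D$ typical if all class-conditional frequencies are within a relative error of 1% of Table 1. Call a sample from $D'$ typical if its mirror image is. On any typical sample, substitution gives

$$\Delta(w)=\alpha_1w_1+\alpha_2w_2,\qquad\alpha_1\in[0.97m,1.02m],\quad\alpha_2\in[1.97m,2.02m].$$

Let $S$ and $S'$ be typical for $D$ and $D'$. Take $w\in W$ with $\Delta_S(w)\ge0$. Since $w_2\le aw_1/8$, we must have $w_1>0$, and by scaling we may assume $w_1=1$. Then $-0.52\le w_2\le a/8$ and $\Delta_S(w)\le1.03m$. The scores of $N$ and $T$ are $0$ and $1$, and that of $P$ is in $[0,5\gamma]$. The mean negative score $\nu$ satisfies

$$70\gamma\le0.99am-2.02m\cdot a/8\le\nu\le0.02 .$$

Choose $w'=(0,c)$ with $\Delta_{S'}(w')=\Delta_S(w)$. Then $0\le c\le0.53$, so $w'\notin W'$ and $\|w'\|<\|w\|$. Add a constant $b$ to its scores on $S'$ so that both class means match those of $w$ on $S$. The point $-B$, which carries only positives, now has score $b+c$. The other points have scores in $[b,b+8\gamma c]\subseteq[b,b+5\gamma]$. It follows that $\nu-5\gamma\le b\le\nu$.

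All positives of $S'$ have scores in $[5\gamma,1]$, and no positive of $S$ has a score in the interior of this interval. A convex function lies below its chord on the interval, and above the extended chord outside it. As the means agree, the required inequality holds for the positives.

For the negatives, let $U'$ be a shifted score from $S'$ and $U$ a score from $S$. If $\theta\le b$, then $\mathbb E(U'-\theta)_+=\nu-\theta\le\mathbb E(U-\theta)_+$. If $\theta\ge b+5\gamma$, then $\mathbb E(U'-\theta)_+=0$. In between, the negatives at $T$ give

$$\mathbb E(U-\theta)_+\ge0.99am(1-\theta)\ge5\gamma\ge\mathbb E(U'-\theta)_+ .$$

So the scores of $w'$ on $S'$ are tighter than those of $w$ on $S$. Mirroring gives the exchanged statement, and (2) proves the claim for general losses.

**Pairwise losses.** The exchange did not require equal class sizes, so we may take $S'$ to be the mirror image of $S$. A pairwise loss is the same function of $w$ on these two samples. Applying the convex inequality to each argument of $\ell(s_i-s_j)$ in turn shows that tighter scores have no larger pairwise loss, whatever the class sizes. Hence $F_S(w')<F_S(w)$, and $\hat w\notin W$ on every typical $S$. □

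### 4.2. Ranking losses versus linear regression

The link above is far from linear. We now determine how the best guarantee depends on the distortion.

**Theorem 2.** *Let $\kappa>1$.*

*(a) On every regular distribution with distortion at most $\kappa$, linear regression with $\lambda\to0$ satisfies*

$$\frac{\operatorname{err}(\hat w)}{\operatorname{Var}\eta}\le\frac{(\kappa-1)^2}{(\kappa-1)^2+4\kappa}+o_P(1).$$

*(b) There are two regular distributions on at most five points in the plane, with distortion at most $\kappa$, such that every convex ranker satisfies*

$$\frac{\operatorname{err}(\hat w)}{\operatorname{Var}\eta}\ge\frac{(\kappa-1)^2}{(\kappa-1)^2+C\kappa}$$

*on at least one of them, with probability at least $1/2-o(1)$. Here $C$ is an absolute constant.*

*Proof.* (a) Let the difference quotients of $f$ lie in $[\alpha,\kappa\alpha]$, and put $c=2\kappa\alpha/(\kappa+1)$. For independent copies $s,s'$ of $w_*^Tx$,

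$$|f(s)-f(s')-c(s-s')|\le\tfrac{\kappa-1}{\kappa+1}\,|f(s)-f(s')|.$$

Squaring and taking expectations gives $\operatorname{Var}(\eta-cs)\le(\frac{\kappa-1}{\kappa+1})^2\operatorname{Var}\eta$. Linear regression converges to the best affine approximation of $\eta$, which is at least this good.

(b) Write $u=\operatorname{err}(\hat w)/\operatorname{Var}\eta$. We need $u/(1-u)\ge(\kappa-1)^2/(C\kappa)$. For $\kappa\ge\kappa_0=4\cdot10^{10}$, apply Theorem 1 with $a=1/100$ and $m=4\cdot10^8/\kappa$. This gives $1-u\le9m$, and so $u/(1-u)\ge1/(10m)$, as needed.

For $\kappa<\kappa_0$, it suffices to show $u\ge\rho^2/1000$, where $\rho=\min\{(\kappa-1)/6,\,1/10\}$. Let $x$ be uniform on the points of Table 2.

*Table 2.* The example for small distortion, with $w_*=(1,1)$.

| $x$ | $(-1,0)$ | $(0,\rho)$ | $(-0.1\rho,1.2\rho)$ | $(0.1\rho,1.2\rho)$ | $(1,0)$ |
| --- | --- | --- | --- | --- | --- |
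| $w_*^Tx$ | $-1$ | $\rho$ | $1.1\rho$ | $1.3\rho$ | $1$ |
| $r(x)$ | $-1$ | $-\rho$ | $-0.9\rho$ | $-0.7\rho$ | $1$ |

Direct calculation gives $\operatorname{Cov}(r,w^Tx)=\alpha w_1-\beta w_2$, with $\alpha=0.4+0.004\rho^2$ and $\beta=0.2304\rho^2$. Put $\epsilon=\beta/10$, and let $D_+$ have $\eta=\frac12+\epsilon(r-\mathbb Er)$. Obtain $D_-$ by negating the first coordinate and flipping the label, which preserves the five points. Both distributions have base rate $1/2$, and distortion at most

$$\frac{1+0.7\rho}{1-1.3\rho}\cdot\frac{1+\rho}{1-\rho}\le1+6\rho\le\kappa .$$

Let $W_\pm=\{w:w_1<\pm2w_2\}$. A scorer outside $W_+$ fails to put the third point above the second. Under $D_+$ it therefore has $\operatorname{err}\ge\frac1{10}(0.1\epsilon\rho)^2$, while $\operatorname{Var}\eta\le\epsilon^2$. By symmetry, the same holds for $W_-$ under $D_-$. It remains to verify the hypothesis of Proposition 2.

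Call a sample $S_\pm$ from $D_\pm$ typical if every class-conditional frequency lies in $[(1-5\epsilon)/5,(1+5\epsilon)/5]$, and

$$|\Delta_{S_\pm}(w)-4\epsilon(\alpha w_1\mp\beta w_2)|\le\epsilon\beta\|w\|_\infty\quad\text{for all }w.$$

By the law of large numbers, this has probability $1-o(1)$.

Take $w\in W_+$ with $\Delta_{S_+}(w)\ge0$. The latter condition rules out $w_1<-2|w_2|$, so $w_2>0$. Scaling to $w_2=1$, we have $-2\le w_1<2$. Typicality gives

$$\Delta_{S_-}(w)-\Delta_{S_+}(w)\ge4\epsilon\beta,\qquad\Delta_{S_-}(w)\le4\epsilon .$$

Thus $c=\Delta_{S_+}(w)/\Delta_{S_-}(w)$ lies in $[0,1-\beta]$. Set $w'=cw$. Then $w'\notin W_-$, $\|w'\|\le\|w\|$, and $\Delta_{S_-}(w')=\Delta_{S_+}(w)$.

Fix a class, and let $U$ and $V$ be random scores of $w$ in that class on $S_+$ and $S_-$. Each frequency in $S_+$ is at least $1-10\epsilon\ge c$ times its counterpart in $S_-$. So the law of $U$ is a mixture of that of $V$, with weight $c$, and that of some variable $R$. Consequently,

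$$c(V-\mathbb EV)=c(V-\mathbb EU)+(1-c)(\mathbb ER-\mathbb EU).$$

Jensen's inequality gives $\mathbb E\phi(c(V-\mathbb EV))\le\mathbb E\phi(U-\mathbb EU)$ for convex $\phi$. Hence the scores of $w'$ on $S_-$ are tighter than those of $w$ on $S_+$. The exchanged statement is symmetric, and (2) completes the proof. □

We have not optimized $C$, which is very large.

### 4.3. One loss, one link

One may still hope that some loss handles a few natural links, such as logit and probit. We rule this out under a generous notion of success.

**Definition 3.** *A convex ranking loss learns the link $f$ if the following holds for every regular distribution with link $f$, in any dimension, and every $\epsilon>0$. With probability tending to 1, there exist $\lambda\ge0$ and a minimizer $\hat w$ of (1) with $\operatorname{err}(\hat w)\le\epsilon$.*

The pairwise logistic loss learns $\sigma$. Indeed, given two examples $x,x'$ with different labels, the odds that $x$ is the positive one are $\exp(w_*^T(x-x'))$. The population risk is thus uniquely minimized at $w_*$, and by convexity $\hat w\to w_*$ when $\lambda\to0$.

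**Theorem 3.** *Let $f,g$ be links, and let $I\subseteq(0,1)$ be an open interval on which each has a continuously differentiable inverse with positive derivative. If one convex ranking loss learns both, then $g^{-1}=cf^{-1}+b$ on $I$, for some $c>0$ and $b\in\mathbb R$.*

In particular, a loss that learns $\sigma$ learns neither the probit link nor the two links of Section 2 (for $0<c<1$ and $0<a<1/2$).

The idea is that success on a problem constrains the subgradient of $L$ at the solution. This subgradient shows that the solutions of certain other problems have larger loss. With two links, we can arrange these comparisons in a cycle.

Fix $[p_0,p_1]\subset I$ and a closed interval $J\subset(p_0,p_1)$. Let $\chi=(\chi_1,\chi_2)$ be a pair of smooth, nonnegative, nonzero functions supported in $J$. Let $\mu$ put mass $1/3$ at each of $p_0,p_1$, and have constant density $q=1/(3(p_1-p_0))$ between them.

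A *model* $i$ consists of a small vector $\theta_i\in\mathbb R^2$ and a link $h_i\in\{f,g\}$. For $u\in[p_0,p_1]$, define

$$\eta_i(u)=u+\theta_i^T\chi'(u),\qquad s_i=h_i^{-1}\circ\eta_i,\qquad\mu_i^1=\eta_i\,\mu,\qquad\mu_i^0=(1-\eta_i)\,\mu .$$

We take $\theta_i$ small enough that $\eta_i'>0$. The total mass and the atoms of $\mu_i^y$ do not depend on $i$. So there is a continuous increasing bijection $M_{ij}^y$ of $[p_0,p_1]$ carrying $\mu_i^y$ to $\mu_j^y$.

Call a function $\omega$ *admissible* if $\min(p_0,1-p_1)\le\omega\le2$ holds $\mu$-almost everywhere, and put

$$K_{ij}(\omega)=\int\omega\,\eta_i(1-\eta_i)\,\big(s_j\circ M_{ij}^0-s_j\circ M_{ij}^1\big)\,d\mu .$$

**Proposition 3.** *Suppose $L$ learns $f$ and $g$. For any finite set of models, there are admissible $\omega_i$ such that the graph with an edge $i\to j$ whenever $K_{ij}(\omega_i)>0$ has no directed cycle.*

*Proof.* **The distributions.** For each $k\ge2$ and model $i$, generate examples in $\mathbb R^{k+2}$ as follows.

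- With probability $1-1/k$, draw $u\sim\mu$ and output the *curve example* $x=(s_i(u),1,u,\dots,u^k)$.
- Otherwise, draw $u$ uniformly from $J$ and output the *box example* $x=(s_i(u),Z)$, with $Z$ independent and uniform on $[0,1]^{k+1}$.

The label is positive with probability $\eta_i(u)$. This distribution is regular, and has link $h_i$ with $w_*=(1,0,\dots,0)$. Its base rate does not depend on $i$.

Here $\operatorname{err}(w)\to0$ forces $w/\|w\|\to w_*$. To see this, let $v\ne w_*$ be a unit vector. Moving inside the box in direction $w_*-v$ increases $\eta$ and decreases $v^Tx$. So two fixed open subsets of the box are misordered by all scorers near $v$, and $\operatorname{err}$ is bounded away from zero near $v$. Compactness of the sphere and $\operatorname{err}(0)>0$ give the claim.

For each $k$, couple the samples of all models to have the same labels. Taking $n$ large, we can fix samples and nonzero minimizers $\hat w_i$ with the following properties, where $v_i=\hat w_i/\|\hat w_i\|$.

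- We have $\|v_i-w_*\|\le1/k$, and $|v_i^Tx-s_i(u)|\le1/k$ for all examples.
- The score $v_i^Tx$ is strictly increasing along the curve, and all box examples score strictly between its endpoints.
- At most $2n/k$ examples are box examples, and both labels occur at both endpoints.
- For each interval and each $y$, the fraction of examples with label $y$ and with $u$ in the interval is within $2/k$ of its $\mu_i^y$-measure.

**The subgradients.** Fix $i$, and let $\hat s_i$ be the vector of fitted scores. Optimality gives $G\in\partial L(\hat s_i)$ with

$$\sum\nolimits_lG_lx_l=-2\lambda\hat w_i. \tag{4}$$

By averaging over permutations, we may assume that $G$ agrees on identical labelled examples. Condition 3 implies that $\hat s_i$ does not minimize $L$, so $G\ne0$. Put $\bar G=G/\|G\|_\infty$.

Swapping two scores in one class leaves $L$ unchanged. The subgradient inequality then shows that, within a class, a larger score has at least as large an entry of $G$. So on curve examples with label $y$, $\bar G$ is a nondecreasing function of $u$, which we extend monotonically to $[p_0,p_1]$. Also, $|\bar G|$ attains the value 1 at an endpoint. By Helly's selection theorem, along a subsequence of $k$ these functions converge pointwise, for all models, to nondecreasing functions $G_i^y$.

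By (4), the vector $\frac1n\sum_l\bar G_lx_l$ is a multiple of $v_i$. Its first coordinate is bounded, so each other coordinate is $O(1/k)$. Box examples contribute $O(1/k)$ to each coordinate. As the integrands have uniformly bounded variation, we may pass to the limit, obtaining

$$\int\big(\eta_iG_i^1+(1-\eta_i)G_i^0\big)\,u^t\,d\mu=0\qquad(t=0,1,2,\dots).$$

The bracket therefore vanishes $\mu$-almost everywhere, including at both endpoints. With $\omega_i=G_i^0-G_i^1\le2$, this says that

$$G_i^0=\eta_i\omega_i,\qquad G_i^1=-(1-\eta_i)\omega_i. \tag{5}$$

Monotonicity gives $p_0\omega_i(p_0)\le p_1\omega_i(p_1)$ and $(1-p_1)\omega_i(p_1)\le(1-p_0)\omega_i(p_0)$. Since $p_0<p_1$, both endpoint values of $\omega_i$ are nonnegative. By the normalization, one of them is at least 1. Monotonicity also gives, almost everywhere,

$$\omega_i\ge\max\{p_0\omega_i(p_0),\,(1-p_1)\omega_i(p_1)\}.$$

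Thus $\omega_i$ is admissible.

**The comparisons.** Match the samples of models $i$ and $j$ within each class, in increasing order of $u$. Let $\pi\hat s_j$ be the resulting rearrangement of $\hat s_j$. The class-conditional quantile functions are continuous, so their empirical versions converge uniformly. An example $(u,y)$ is therefore matched to one at $M_{ij}^y(u)+o(1)$. With $\bar G$ belonging to model $i$, (5) gives

$$\frac{\langle\bar G,\pi\hat s_j\rangle}{n\|\hat w_j\|}\ \longrightarrow\ \sum_y\int G_i^y\cdot(s_j\circ M_{ij}^y)\,d\mu_i^y=K_{ij}(\omega_i).$$

By (4), $\langle G,\hat s_i\rangle\le0$. So if $K_{ij}(\omega_i)>0$, then for all large $k$ in the subsequence,

$$L(\hat s_j)=L(\pi\hat s_j)\ge L(\hat s_i)+\langle G,\pi\hat s_j\rangle-\langle G,\hat s_i\rangle>L(\hat s_i).$$

These strict inequalities cannot hold around a cycle. □

*Proof of Theorem 3.* Suppose that $(g^{-1})'/(f^{-1})'$ is not constant on $I$. By continuity, we can choose $p_0,p_1,J,\chi$ so that its minimum on the support of $\chi_1$ is at least $R>1$ times its maximum on the support of $\chi_2$.

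Let $\delta=\theta_j-\theta_i$. The distribution function of $\mu_j^1$ exceeds that of $\mu_i^1$ by $q\,\delta^T\chi(u)$, and for label 0 the sign is reversed. By the mean value theorem, as $\theta_i,\theta_j\to0$,

$$M_{ij}^1(u)-u=-\frac{\delta^T\chi(u)}{u}+o(\|\delta\|),\qquad M_{ij}^0(u)-u=\frac{\delta^T\chi(u)}{1-u}+o(\|\delta\|).$$

Also $s_j'\to(h_j^{-1})'$ uniformly. Hence, uniformly over admissible $\omega$,

$$K_{ij}(\omega)=\delta^TV^{h_j}(\omega)+o(\|\delta\|),\qquad V^h(\omega)=q\int\omega\,(h^{-1})'\,\chi\,du\in\mathbb R^2. \tag{6}$$

The entries of $V^f$ and $V^g$ lie in a fixed compact subinterval of $(0,\infty)$, and satisfy $V_1^g/V_2^g\ge R\,V_1^f/V_2^f$. For any pair of vectors with these properties, choose a rational $\tau$ strictly between the two ratios. A large multiple $e\in\mathbb Z^2$ of $(1,-\tau)$ then satisfies

$$e^TV^f<-1,\qquad(e-\mathbf 1)^TV^g>1, \tag{7}$$

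where $\mathbf 1=(1,1)$. These conditions are open, so by compactness a finite set $E$ of vectors $e$ serves all admissible $\omega$.

Fix an integer $H>\sum_{e\in E}\|e\|_1$, and then a small $\zeta>0$. Apply Proposition 3 to the models $(\zeta z,h)$, with $z\in\{-H,\dots,H\}^2$ and $h\in\{f,g\}$. Colour each $z\in\{1,\dots,H\}^2$ with an $e\in E$ that satisfies (7) for the function $\omega$ of the model $(\zeta z,f)$.

For each $e$, this grid splits into at most $H\|e\|_1$ arithmetic progressions of step $e$. It has more than $H\sum_e\|e\|_1$ points. So for some $e$ and some integer $1\le t<H$, both $z$ and $z+te$ have colour $e$. Consider the cycle

$$(\zeta z,\ f)\ \to\ \big(\zeta(z+te-t\mathbf 1),\ g\big)\ \to\ \big(\zeta(z+te),\ f\big)\ \to\ (\zeta z,\ f).$$

The leading terms in (6) are $\zeta t(e-\mathbf 1)^TV^g$, $\zeta t\,\mathbf 1^TV^f$ and $-\zeta t\,e^TV^f$, each evaluated at the $\omega$ of the edge's source. The first and third exceed $\zeta$ by (7). The second is at least a fixed positive multiple of $\zeta$. The errors are $o(\zeta)$, because $H$ is fixed. For small $\zeta$, all three edges are present, contradicting Proposition 3. □

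### 4.4. Comparison to existing results

The closest work is that of Long and Servedio (2010). For each convex potential, they build a small planar dataset on which label noise ruins the fitted linear classifier. Diakonikolas et al. (2019) prove a related result for all convex margin losses under Massart noise. Theorem 1 shares with Long and Servedio the idea that distant points can steer a convex fit. Those results concern losses that sum over single examples, and choose the distribution after the loss. Ours covers convex functions of all scores jointly, with two distributions fixed in advance. Rudin and Wang (2018) show that the exponential ranking loss can prefer a reversed list, but on data that does not follow a monotone link.

Duchi et al. (2013) and Calauzènes et al. (2012) prove inconsistency of convex ranking surrogates for general preference data and for metrics such as average precision. Their obstructions hold even for unrestricted scorers. For the AUC, unrestricted scorers pose no difficulty, and our obstruction comes from linearity.

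It is classical that a misspecified link biases a generalized linear model (Czado & Santner, 1992). Theorem 3 shows that no convex ranking loss removes this dependence, although such a loss sees all the labelled scores and could try to adapt to the link. Its cycle argument is in the spirit of revealed preference (Afriat, 1967). Theorem 2(a) is a Kantorovich-type bound that we do not claim as new; see Gollakota et al. (2023) for related guarantees with bi-Lipschitz links. Our contribution there is the matching lower bound.

Two positive results mark the scope of our theorems. For Gaussian features, convex fits recover the direction of $w_*$ despite a wrong link (Li & Duan, 1989), which is consistent with the success of the synthetic experiment of Menon et al. For arbitrary bounded features, the Isotron and its variants learn all monotone Lipschitz links by alternating between the score and the link (Kalai & Sastry, 2009; Kakade et al., 2011). Our results show that one convex ranking step and one isotonic regression cannot replace this alternation.

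## 5. Conclusion and future work

We studied how far the combination of a linear ranker and isotonic regression can be improved through the choice of convex loss. Without assumptions on the features, a loss learns at most one smooth link, and its worst-case error under bounded distortion is no better than that of linear regression, up to a constant. On correctly specified data, it can rank almost every pair backwards.

It would be interesting to find the best constant in Theorem 2, and the smallest dimension in which Theorem 3 holds. Another question is what a convex ranker can guarantee for well-behaved but non-Gaussian features.
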